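\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\co}{co}

\title{\LARGE\bf One Max and One Min Suffice:\\
Complete Residual Certification of Two-Player Reachability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learned reachable set can be certified by a uniform bound on the Hamilton-Jacobi (HJ) residual of a neural value function. This requires that networks with small residual exist, and the kinks of a value function can rule out every smooth network. We prove that one max unit and one min unit on top of a smooth network remove this obstruction. For any continuous first-order equation in $n$ variables, with no convexity assumption, every locally Lipschitz viscosity solution is approximated on compact sets by such networks with arbitrarily small uniform residual in the viscosity sense. Each unit has $n+1$ inputs, whatever the accuracy. ReLU networks can also attain arbitrarily small residual. The proof rests on a separation theorem, which keeps convex and concave shocks apart by an arbitrarily small perturbation of the equation. For two-player reachability games with bounded, Lipschitz, time-invariant dynamics and a bounded Lipschitz target function, it follows that counterexample-guided synthesis with a complete learner and verifier terminates at every prescribed tolerance. We obtain no useful bound on the width of the network.
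\end{abstract}

\section{Introduction}
Safety of a control system against an adversarial disturbance is described by a reachable set, which is a sublevel set of the viscosity solution of a Hamilton-Jacobi (HJ) equation~\cite{MBT,ML}. DeepReach~\cite{DeepReach} learns this solution by minimizing the residual of a neural network. Certified Approximate Reachability (CARe), due to Solanki et al.~\cite{CARe}, turns such a network into a proof. A Satisfiability Modulo Theories (SMT) solver bounds the terminal error by $\eps_1$ and the residual by $\eps_2$, and the error in the value is then at most $\eps_1+\eps_2(T-t)$. Counterexample-guided inductive synthesis (CEGIS) is used to lower the two tolerances. Related a posteriori bounds appear in~\cite{Albert,Liu,Mukherjee}.

These are soundness results. They do not say whether the tolerances can be lowered indefinitely. Hofgard~\cite{Hofgard} shows that networks with small uniform loss exist if the value function is of class $C^{1,1}$, and leaves the nonclassical case open. There, smooth networks can fail. A uniform limit of smooth functions whose residuals tend uniformly to zero is a viscosity solution in both directions of time, which is a severe restriction~\cite{BCJS}. The cost of rounding a kink is also discussed in~\cite{Jimenez}.

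One response is to change the objective, for instance to the residual of a monotone scheme~\cite{BET} or to a one-sided loss~\cite{ConDR}. Approximate subsolutions and approximate supersolutions are easy to construct separately, by sup- and inf-convolution~\cite{LL,BCD}. Another response is to build kinks into the approximation. Minima of smooth functions suit convex Hamiltonians~\cite{McEneaney,KV}, and Hopf-type formulas give exact networks for special data~\cite{DLM}. In one space dimension, front tracking gives piecewise affine approximate solutions without convexity~\cite{KR}. A game in several dimensions, however, has both convex and concave kinks, and they can meet in complicated ways. To our knowledge, it was not known whether a single piecewise smooth function can then satisfy both viscosity inequalities up to an arbitrarily small error. We show that it can. Our contributions are:
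\begin{enumerate}
\item For every continuous first-order equation, each locally Lipschitz viscosity solution is approximated on compact sets, with arbitrarily small uniform viscosity residual, by a smooth network followed by one max unit and one min unit. The same holds for ReLU networks (Theorem~\ref{thm:main}).
\item We prove a separation theorem. A Lipschitz viscosity solution can be replaced by a nearby approximate solution near each point of which one of the two viscosity inequalities holds on the whole convex hull of the gradients (Theorem~\ref{thm:sep}).
\item For the games of Section~\ref{sec:setup}, a CEGIS loop with a complete learner and verifier terminates at every tolerance (Theorem~\ref{thm:cegis}).
\end{enumerate}

Section~\ref{sec:setup} fixes the problem. Section~\ref{sec:net} defines the network and its loss, and Section~\ref{sec:smt} gives the verification query and the synthesis loop. The main results are in Section~\ref{sec:main}, and Section~\ref{sec:cases} treats two examples. Theorems~\ref{thm:main} and~\ref{thm:sep} are proved in the appendix.

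\section{Problem Setup}\label{sec:setup}
Let $\dot x=f(x,u,d)$ with $x\in\R^m$, where the control $u$ and the disturbance $d$ take values in compact sets $\mathcal U$ and $\mathcal D$. We assume that $f$ is continuous, that $|f|\le C_1$, and that $f$ is Lipschitz in $x$ uniformly in $(u,d)$. The target is $\{g\le0\}$, with $g$ bounded and Lipschitz. For $t\le T$ the value function is
\[
V^*(t,x)=\inf_{\beta}\sup_{u(\cdot)}\min_{\tau\in[t,T]}g\big(\phi(\tau,t,x,u,\beta[u])\big),
\]
where $\phi$ is the trajectory and $\beta$ ranges over nonanticipative strategies. As in~\cite{CARe}, the backward reachable tube (BRT) is the set $\{V^*(t_0,\cdot)\le0\}$. The function $V^*$ is locally Lipschitz and is the viscosity solution of
\begin{equation}\label{eq:hj}
D_tV^*+\hat\cH(x,D_xV^*)=0,\qquad V^*(T,\cdot)=g,
\end{equation}
where $\hat\cH=\min\{0,\cH\}$ and $\cH(x,p)=\max_u\min_d f(x,u,d)\cdot p$; see~\cite{ES,MBT,ML}. For the backward reachable set (BRS), the payoff is taken at $\tau=T$ and $\hat\cH=\cH$. Everything below applies to both cases.

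More generally, we consider equations
\begin{equation}\label{eq:F}
F(z,V(z),DV(z))=0\quad\text{in }\Omega,
\end{equation}
with $\Omega\subset\R^n$ open and $F$ continuous on $\Omega\times\R\times\R^n$. We omit the second argument when $F$ does not depend on it. Equation~\eqref{eq:hj} is the case $n=m+1$, $z=(t,x)$, $F=-p_t-\hat\cH(x,p_x)$.

Let $D^+W(z)$ and $D^-W(z)$ be the sets of gradients at $z$ of the $C^1$ functions that touch $W$ at $z$ from above and from below, respectively. A function $W$ that is continuous near $K$ is an \emph{$\eps$-solution on $K$} if, for all $z\in K$,
\begin{align}
F(z,W(z),p)&\le\eps&&\text{for }p\in D^+W(z),\label{eq:sub}\\
F(z,W(z),p)&\ge-\eps&&\text{for }p\in D^-W(z).\label{eq:super}
\end{align}
Viscosity solutions are the $0$-solutions. For $W\in C^1$, the definition is the residual bound of~\cite{CARe}. The error estimate of that paper has the following local form, in which $\cX\subset\R^m$ is a compact domain of interest.

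\begin{prop}\label{prop:sound}
Let $W$ be an $\eps_2$-solution of \eqref{eq:hj} on $[t_0,T]\times\cX$ with $|W(T,\cdot)-g|\le\eps_1$ on $\cX$. If $t\in[t_0,T]$ and $\bar B(x,C_1(T-t))\subset\cX$, then
\[
|W(t,x)-V^*(t,x)|\le\eps_1+\eps_2(T-t).
\]
\end{prop}
\begin{proof}
The functions $W\mp(\eps_1+\eps_2(T-t))$ are a subsolution and a supersolution. Since $\hat\cH$ is $C_1$-Lipschitz in $p$, the comparison principle holds in cones of speed $C_1$~\cite[Section III.3]{BCD}. Apply it in the cone with vertex $(t,x)$.
\end{proof}

For locally Lipschitz $W$, let $P(z,r)$ be the closed convex hull of the gradients of $W$ at its points of differentiability in the open ball $B(z,r)$. The Clarke gradient satisfies $D^\pm W(z)\subset\partial W(z)\subset P(z,r)$~\cite{Clarke}. We write $\mu_P(e)=\max_{p\in P}p\cdot e$, so that
\begin{equation}\label{eq:mv}
W(y)-W(y')\le\mu_{P(z,r)}(y-y'),\quad y,y'\in B(z,r).
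\end{equation}

\section{Max-Min Networks for HJ Reachability}\label{sec:net}
A \emph{max-min network} is a function
\begin{equation}\label{eq:net}
V_\theta(z)=\max_{0\le i\le n}a_i(z)+\min_{0\le j\le n}b_j(z),
\end{equation}
whose \emph{heads} $a_i,b_j$ are $C^1$ functions, such as the outputs of a smooth network with weights $\theta$. It is a difference of two maxout units~\cite{Maxout}. A head is \emph{active} at $z$ if it attains its maximum or minimum there.

At a kink, the loss must test convex combinations of gradients. Fix a compact set $K\subset\Omega$. A \emph{test} is a tuple $\omega=(z,\varsigma,\alpha,\alpha')$, where $z\in K$, $\varsigma=\pm1$, and $\alpha,\alpha'$ are probability vectors on $\{0,\dots,n\}$. We require $\alpha$ to be a coordinate vector if $\varsigma=1$, and $\alpha'$ to be one if $\varsigma=-1$. The tests form a compact set. With all heads evaluated at $z$, put
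\begin{align*}
p(\omega)&=\textstyle\sum_i\alpha_iDa_i+\sum_j\alpha'_jDb_j,\\
\res(\omega)&=\varsigma F(z,V_\theta(z),p(\omega)),\\
\gap(\omega)&=\textstyle\big(\max_ia_i-\sum_i\alpha_ia_i\big)+\big(\sum_j\alpha'_jb_j-\min_jb_j\big).
\end{align*}
The gap is nonnegative, and it vanishes exactly when only active heads carry weight. The residual loss and its relaxations are
\begin{align*}
\cL_2&=\max\{\res(\omega):\gap(\omega)=0\},\\
\cL_2^N&=\max_\omega\{\res(\omega)-N\gap(\omega)\}.
\end{align*}
For \eqref{eq:hj} we take $K=[t_0,T]\times\cX$ and also set $\cL_1=\max_\cX|V_\theta(T,\cdot)-g|$. If the heads of each unit coincide, $\cL_1$ and $\cL_2$ are the two quantities bounded in~\cite{CARe}.

\begin{lemma}\label{lem:loss}
The network $V_\theta$ is an $\cL_2$-solution on $K$, and $\cL_2^N\downarrow\cL_2$ as $N\to\infty$. Suppose that $\cL_2<\eps$, and perturb the heads by functions whose size and Lipschitz constant on a fixed neighborhood of $K$ are at most $\sigma$. For small $\sigma$, the result is an $\eps$-solution on $K$. If the perturbations are $C^1$, it also has $\cL_2<\eps$.
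\end{lemma}
\begin{proof}
Let the heads be locally Lipschitz, let $p\in D^+V_\theta(z)$, and let $a_i$ be active at $z$. The function $a_i+\min_jb_j$ touches $V_\theta$ from below at $z$, so $p\in D^+(a_i+\min_jb_j)(z)$. The sum and minimum rules of~\cite{Clarke} give
\begin{equation}\label{eq:incl}
p\in\partial a_i(z)+\co\textstyle\bigcup_{j\text{ active}}\partial b_j(z).
\end{equation}
For $C^1$ heads this says that $p=p(\omega)$ for a test with $\varsigma=1$ and zero gap, which proves \eqref{eq:sub}. The proof of \eqref{eq:super} is symmetric. Compactness of the set of tests gives $\cL_2^N\downarrow\cL_2$.

Now fix $N$ with $\cL_2^N<\eps$. By \eqref{eq:incl}, a supergradient of the perturbed network lies within $2\sigma$ of $p(\omega)$, where $\omega$ is a test for the original heads with $\varsigma=1$ and $\gap(\omega)\le4\sigma$. Then $\res(\omega)\le\cL_2^N+4N\sigma$, and continuity of $F$ gives \eqref{eq:sub} for small $\sigma$. Subgradients are treated in the same way. The last claim holds because $\cL_2^N$ is continuous under $C^1$ perturbations.
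\end{proof}

\section{Formal Synthesis of Max-Min Networks}\label{sec:smt}
To prove that $\cL_1\le\eps_1$ and $\cL_2\le\eps_2$, it suffices to refute, for some $N$, the formula
\begin{equation}\label{eq:query}
\begin{split}
&\big(x\in\cX\ \land\ |V_\theta(T,x)-g(x)|>\eps_1\big)\ \lor\\
&\big(\omega\text{ is a test}\ \land\ \res(\omega)-N\gap(\omega)>\eps_2\big).
\end{split}
\end{equation}
When $\cH$ and $g$ have closed forms, this formula is quantifier-free. Its second line splits into $2(n+1)$ queries with $2n$ real variables each.

Fix a nonpolynomial $C^1$ activation, such as $\sin$ or $\tanh$. Let $\Theta_N$ be the set of weights in $[-N,N]$ for networks \eqref{eq:net} whose heads share one hidden layer of width $N$. A \emph{witness} is a point $x\in\cX$ or a test $\omega$. Its \emph{score} $c_N$ is, respectively,
\[
\frac{|V_\theta(T,x)-g(x)|}{\eps_1}\quad\text{or}\quad\frac{\res(\omega)-N\gap(\omega)}{\eps_2}.
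\]
A learner and a verifier are \emph{complete} if they behave as follows.
\begin{itemize}
\item Given a finite set $S$ of witnesses, the learner either returns $\theta\in\Theta_N$ with $c_N\le1/2$ on $S$, or reports correctly that no $\theta\in\Theta_N$ has $c_N\le1/4$ on $S$.
\item Given $\theta$, the verifier either reports correctly that $c_N\le1$ for all witnesses, or returns a witness with $c_N\ge3/4$.
\end{itemize}
For computable data on a box $\cX$, searching a sufficiently fine grid provides both. For data in closed form, both tasks are of the kind solved by $\delta$-complete SMT procedures~\cite{GAC}. We do not claim that gradient descent is a complete learner.

The CEGIS loop starts with $N=1$ and $S=\emptyset$. If the learner fails, it increases $N$ by one and empties $S$. Otherwise it calls the verifier, and either stops with a certificate or adds the returned witness to $S$.

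\section{Existence of $\eps$-Accurate Networks}\label{sec:main}
\begin{thm}\label{thm:main}
Let $F$ be continuous, let $V$ be a locally Lipschitz viscosity solution of \eqref{eq:F}, let $K\subset\Omega$ be compact, and let $\eps>0$.
\begin{enumerate}
\item[(i)] There is a max-min network with $|V_\theta-V|<\eps$ on $K$ and $\cL_2<\eps$. For any nonpolynomial $C^1$ activation, its $2(n+1)$ heads can be taken to be the outputs of a network with one hidden layer.
\item[(ii)] There is a continuous piecewise affine function with finitely many pieces, and hence a ReLU network, that is an $\eps$-solution on $K$ and lies within $\eps$ of $V$ on $K$.
\end{enumerate}
\end{thm}

Conversely, by stability of the viscosity inequalities, a function that admits such approximations for all $K$ and $\eps$ is a viscosity solution. Thus either property characterizes viscosity solutions among locally Lipschitz functions. The theorem assumes no convexity, coercivity or comparison principle. In particular, it applies to Lipschitz solutions of the variational inequalities used for reach-avoid games.

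\subsection{Separating Convex and Concave Shocks}
For a maximum of smooth functions, \eqref{eq:sub} involves only the active gradients, and sup-convolution makes these admissible. Inequality \eqref{eq:super} involves their convex hull, over which sup-convolution gives no control. For a minimum the roles are reversed. So a maximum works wherever $F\ge-\eps$ on the hull of the nearby gradients, and a minimum works wherever $F\le\eps$ on that hull. The obstacle is a point at which $F$ takes substantial values of both signs on the hull. Such points can be removed.

\begin{thm}\label{thm:sep}
Let $F(z,p)$ be bounded and Lipschitz on $\R^n\times\R^n$, let $\eps,\delta>0$, and let $V$ be a bounded Lipschitz $\eps$-solution on $\R^n$. There are $r_0>0$ and a $2\eps$-solution $W$ on $\R^n$, with $|W-V|\le\delta$ and $\Lip W\le\Lip V+1$, such that for every $z$ the hull $P(z,r_0)$ of the gradients of $W$ satisfies
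\begin{equation}\label{eq:onesign}
\min_{P(z,r_0)}F(z,\cdot)\ge-3\eps\quad\text{or}\quad\max_{P(z,r_0)}F(z,\cdot)\le3\eps.
\end{equation}
\end{thm}

The proof has two parts. Suppose that in every direction the largest local slope is nearly attained along a whole segment ahead of $z$ or behind $z$. Then $W$ is close to a convex cone or a concave cone, and \eqref{eq:onesign} follows (Lemma~\ref{lem:rigid}). Otherwise there is a direction in which the slope falls short on both sides. We add to the equation a nonlocal term, bounded by $\eps$, that lowers the largest slope at the next smaller scale whenever this happens (Lemma~\ref{lem:erode}). The term acts on $J$ scales, and its size does not grow with $J$. The decreases add up to a multiple of $\log J$, so the second case cannot occur at every scale.

Two ideas behind this argument are borrowed. Regularization of nonconvex HJ equations by a nonlocal operator of order one is due to Silvestre~\cite{Silvestre}. Shrinking the hull of the gradients one half-space at a time is familiar from degenerate elliptic equations~\cite{CF}. The half-Laplacian of~\cite{Silvestre} is unbounded at a kink, so it does not give a uniformly small residual. The operator constructed here is bounded and leaves isolated shocks in place.

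\subsection{Completeness of Certification}
\begin{thm}\label{thm:cegis}
For every game of Section~\ref{sec:setup}, every compact $\cX$ and all $\eps_1,\eps_2>0$, the CEGIS loop with a complete learner and verifier stops after finitely many steps, with $\cL_1\le\eps_1$ and $\cL_2\le\eps_2$. Put $\eps=\eps_1+\eps_2(T-t_0)$. At time $t_0$, among the states $x$ with $\bar B(x,C_1(T-t_0))\subset\cX$, the returned network satisfies
\begin{align*}
\{V^*\le-2\eps\}&\subset\{V_\theta\le-\eps\}\subset\{V^*\le0\}\\
&\subset\{V_\theta\le\eps\}\subset\{V^*\le2\eps\}.
\end{align*}
\end{thm}
\begin{proof}
For $\sigma>0$, the function $V^*(t-\sigma,x)$ solves the equation on $\{t<T+\sigma\}$, which contains $K$. At time $T$ it differs from $g$ by at most $C_1\sigma\Lip g$. Applying Theorem~\ref{thm:main} to it, with $\sigma$ small, gives a network with $\cL_1<\eps_1/4$ and $\cL_2<\eps_2/4$. For all large $N$, this network belongs to $\Theta_N$ after padding with zeros, and it has $\cL_2^N<\eps_2/4$ by Lemma~\ref{lem:loss}. For such $N$ the learner never fails, so $N$ stays bounded.

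For fixed $N$, the score is uniformly continuous on the product of $\Theta_N$ and the compact set of witnesses. Under the current weights, a new witness has score at least $3/4$ and all stored witnesses have score at most $1/2$. The stored witnesses are therefore uniformly separated, so there are finitely many of them. Hence the loop stops. The inclusions follow from Lemma~\ref{lem:loss} and Proposition~\ref{prop:sound}.
\end{proof}

\section{Case Studies}\label{sec:cases}
\subsection{Neither Unit Can Be Dropped}
Take $\dot x=d$ with $|d|\le1$, $g(x)=\cos x$, $T-t_0=\pi$ and $\cX=[-2\pi,2\pi]$. Then $\hat\cH(p)=-|p|$, and $V^*(t,\pm\pi)=V^*(t_0,x)=-1$ for all $t$ and $x$. We claim that every network without a min unit, and in particular every smooth network, has
\[
\cL_1+\pi\cL_2\ge1.
\]
The zero function already attains this bound.

Suppose the claim fails, and put $v(t)=\max_{|x|\le\pi}V_\theta(t,x)$. Proposition~\ref{prop:sound} gives $V_\theta(t,\pm\pi)<0$ and $v(t_0)<0$, while $v(T)\ge1-\cL_1$. If $v(t)>0$, the maximum is attained at an interior point. An active head has $D_xa_i=0$ there, and so $|D_ta_i|\le\cL_2$. Hence the Lipschitz function $v$ satisfies $v'\le\cL_2$ almost everywhere on $\{v>0\}$. Integrating backward from $T$ gives $v(t_0)\ge1-\cL_1-\pi\cL_2>0$, a contradiction.

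Changing signs shows that the BRS problem with $\dot x=u$, $|u|\le1$ and $g=-\cos x$ needs the max unit.

\subsection{Two Shocks That Cross}
Take $\dot x_1=u$ and $\dot x_2=d$ with $|u|,|d|\le1$, so that $\cH(p)=|p_1|-|p_2|$. The function $V=|x_1|-|x_2|$ is a stationary solution of the BRS equation. Its convex shock $\{x_1=0\}$ crosses its concave shock $\{x_2=0\}$. At the crossing, $\cH$ takes both values $\pm1$ on the hull of the gradients.

Choose a smooth $w$ with values in $[0,1]$ that vanishes near the origin, equals $1$ for $|x|\ge\delta$, and satisfies $|x||Dw|\le\eps/2$. A function of $\log|x|$ will do. Since $\cH$ is positively homogeneous and $|VDw|\le\eps/2$, the product $wV$ is an $\eps$-solution within $\delta$ of $V$. Its shocks fade over many scales and end before they meet. Theorem~\ref{thm:sep} achieves this effect without homogeneity and without any knowledge of the singular set.

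\section{Conclusions}
A uniform residual bound is a complete certificate for the two-player games of Section~\ref{sec:setup}, provided that the network has one max unit and one min unit and that its kinks are tested. The underlying approximation theorem holds for every Lipschitz viscosity solution of a continuous first-order equation. Our construction uses a very large number of scales and a compactness argument, so it yields no practical bound on width or solver time. Whether the width can be polynomial in $1/\eps$ in a fixed dimension remains open.

\appendix
In Appendices A--D we assume the hypotheses of Theorem~\ref{thm:sep}. Let $M\ge1$ satisfy $|F(z,p)-F(z',p')|\le M(|z-z'|+|p-p'|)$, and put
\[
L=\Lip V+1,\qquad\lambda=\max\{M,2\eps/\delta\}.
\]
We call a compact set $P$ \emph{mixed at $z$} if $F(z,\cdot)$ takes both a value above $3\eps$ and a value below $-3\eps$ on $P$.

\subsection{Rigidity of Extremal Slopes}
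\begin{lemma}\label{lem:rigid}
There are $\eta\in(0,1]$ and a finite set $E$ of unit vectors, depending only on $F$, $L$ and $\eps$, with the following property. Let $W$ be an $L$-Lipschitz $2\eps$-solution on $\R^n$, let $0<s\le\eta$, and suppose that $P=P(z,3s)$ is mixed at $z$. Then for some $e\in E$,
\begin{equation}\label{eq:short}
\begin{split}
W(z+se)-W(z)&\le(\mu_P(e)-\eta)s,\\
W(z)-W(z-se)&\le(\mu_P(e)-\eta)s.
\end{split}
\end{equation}
\end{lemma}
\begin{proof}
Otherwise there are counterexamples $(W_i,z_i,s_i,P_i)$ for $\eta=1/i$ and for $E$ a $1/i$-net of the sphere. Along a subsequence, the functions $(W_i(z_i+s_iy)-W_i(z_i))/s_i$ converge locally uniformly to some $U(y)$, the functions $F(z_i,\cdot)$ converge locally uniformly to some $G$, and $P_i\to P$ in Hausdorff distance.

By stability, $U$ is a $2\eps$-solution of $G(DU)=0$. The convex set $P$ contains points $p_\pm$ with $\pm G(p_\pm)\ge3\eps$, so it is not a singleton. Write $\mu=\mu_P$. From \eqref{eq:mv} we get $U(y)-U(y')\le\mu(y-y')$ on $B(0,3)$. Together with the failure of \eqref{eq:short}, this gives
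\[
\max\{U(e),-U(-e)\}=\mu(e)\qquad\text{for }|e|=1.
\]
Call $e$ \emph{forward} if $U(e)=\mu(e)$, and \emph{backward} if $-U(-e)=\mu(e)$. Call it \emph{regular} if $p\cdot e$ has a unique maximizer $p(e)$ on $P$. Regular directions are dense, because $\mu$ is convex and positively homogeneous.

Let $e$ be forward and $e'$ backward, both regular. Then
\[
\mu(e)+\mu(e')=U(e)-U(-e')\le\mu(e+e').
\]
A maximizer for $e+e'$ is therefore a maximizer for both directions, and so $p(e)=p(e')$. If both types occurred among the regular directions, $p(e)$ would be constant and $P$ would be a singleton. By density, either all directions are forward or all are backward.

In the first case, for $0\le\tau\le1$ and $|e|=1$,
\[
U(\tau e)\ge U(e)-(1-\tau)\mu(e)=\tau\mu(e)\ge p_-\cdot\tau e.
\]
Thus $p_-\in D^-U(0)$, which contradicts $G(p_-)\le-3\eps$. In the second case $p_+\in D^+U(0)$, which contradicts $G(p_+)\ge3\eps$.
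\end{proof}

\subsection{The Nonlocal Equation}
With $\eta$ and $E$ from Lemma~\ref{lem:rigid}, set
\begin{gather*}
\rho=\eta/8,\qquad\Pi=E\times(\rho\mathbb Z\cap[-L,L]),\\
c=\frac{\rho}{32L},\qquad\gamma_0=\frac{\rho c}{8|\Pi|(1+4ML/\eps)}.
\end{gather*}
Then choose an integer $J$, and after it a ratio $\kappa>0$, such that
\begin{gather}
\frac{3\gamma_0}{4}\sum_{k=1}^J\frac1k>2L|E|,\label{eq:J}\\
\kappa\le2^{-J},\qquad\kappa\Big(1+\frac{2\lambda L+M}{\eps}\Big)\le\frac{c}{8|\Pi|}.\label{eq:kappa}
\end{gather}
The scales are $s_j=\kappa^j$. Note that $\kappa\le c/4\le\eta$ and $\gamma_0\le\rho/8$.

Let $U$ be bounded and $L$-Lipschitz. For a pair $(e,\ell)\in\Pi$ and $1\le j\le J$, define
\begin{align*}
A_j(z)&=\frac1{16L}\int_0^2\Big(\frac{U(z)-U(z+\tau s_je)}{s_j}+\ell\tau\Big)d\tau,\\
B_j(z)&=\frac1{16L}\int_0^2\Big(\frac{U(z-\tau s_je)-U(z)}{s_j}+\ell\tau\Big)d\tau.
\end{align*}
These measure how far the slope in direction $e$ falls below $\ell$, ahead of $z$ and behind $z$. Their positive parts $A_j^+,B_j^+$ lie in $[0,1/4]$. Put $R_0=1/2$ and
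\[
R_j=(1-A_j^+)R_{j-1}+B_j^+(1-R_{j-1}).
\]
By induction, $R_j$ and $1-R_j$ are both at least $2^{-j-1}$. Let $\cR[U](z)\in[0,1]$ be the average of $R_J(z)$ over all pairs in $\Pi$.

To compare two runs of the recursion, mark one of them by primes and put
\[
\Delta_j=R_j'-R_j,\quad X_j=A_j'^+-A_j^+,\quad Y_j=B_j^+-B_j'^+.
\]
Expanding the recursion gives
\begin{equation}\label{eq:rec}
\begin{split}
\Delta_j={}&(1-A_j^+-B_j'^+)\Delta_{j-1}\\
&-R'_{j-1}X_j-(1-R_{j-1})Y_j.
\end{split}
\end{equation}
In particular, for numbers $\xi_j\ge0$,
\begin{equation}\label{eq:mono}
X_j,Y_j\ge-\xi_j\ \ (j\le k)\quad\Longrightarrow\quad\Delta_k\le2\sum_{j\le k}\xi_j.
\end{equation}

\begin{lemma}\label{lem:exist}
There is a bounded $L$-Lipschitz viscosity solution $W$ of
\begin{equation}\label{eq:nonlocal}
\lambda(W-V)+F(z,DW)=\eps\cR[W](z)\quad\text{in }\R^n,
\end{equation}
where the right side is regarded as a continuous function of $z$. It is a $2\eps$-solution of $F=0$, and $|W-V|\le\delta$.
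\end{lemma}
\begin{proof}
Put $\Lambda=\eps\sum_{j\le J}(4Ls_j)^{-1}$ and $\mathcal T[U]=\Lambda U+\eps\cR[U]$. If $U'\le U$, then at each $z$,
\[
X_j,Y_j\ge-\frac{U(z)-U'(z)}{8Ls_j}.
\]
By \eqref{eq:mono}, $\mathcal T[U']\le\mathcal T[U]$. Also $\mathcal T[U+a]=\mathcal T[U]+\Lambda a$ for constants $a$. As in~\cite{CT}, these two facts make $\mathcal T$ $\Lambda$-Lipschitz in the supremum norm. Since $\mathcal T$ commutes with translations, $\Lip\mathcal T[U]\le\Lambda L$.

We use the following standard fact~\cite{CL,Ishii}. If $\lambda'>0$ and $F$ and $\varphi$ are bounded and Lipschitz, then $\lambda'W+F(z,DW)=\varphi$ has a unique bounded continuous viscosity solution on $\R^n$, and bounded continuous subsolutions lie below bounded continuous supersolutions. Let $\mathcal S[U]$ be the solution for $\lambda'=\lambda+\Lambda$ and $\varphi=\lambda V+\mathcal T[U]$. Comparison with translates gives
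\[
\Lip\mathcal S[U]\le\frac{M+\lambda(L-1)+\Lambda L}{\lambda+\Lambda}\le L.
\]
Comparison also shows that $\mathcal S$ contracts the supremum norm by the factor $\Lambda/(\lambda+\Lambda)$. So $\mathcal S$ has a fixed point $W$ among the bounded $L$-Lipschitz functions, and $W$ solves \eqref{eq:nonlocal}.

Keep the right side of \eqref{eq:nonlocal} fixed. Then $V-\eps/\lambda$ is a subsolution and $V+2\eps/\lambda$ is a supersolution, so $-\eps\le\lambda(W-V)\le2\eps$. Hence $|W-V|\le\delta$ and $|\eps\cR[W]-\lambda(W-V)|\le2\eps$.
\end{proof}

\subsection{Lowering the Largest Slope}
From now on, $W$ is the function of Lemma~\ref{lem:exist}.

\begin{lemma}\label{lem:erode}
Let $z_0\in\R^n$, $e\in E$ and $1\le k\le J$. Suppose that \eqref{eq:short} holds with $z=z_0$, $s=s_k$ and $P=P(z_0,3s_k)$. Then
\[
\mu_{P(z_0,3s_{k+1})}(e)\le\mu_{P(z_0,3s_k)}(e)-\frac{3\gamma_0}{4(J-k+1)}.
\]
\end{lemma}
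\begin{proof}
Write $s=s_k$, $\mu=\mu_P(e)$ and
\[
\gamma=\frac{\gamma_0}{J-k+1},\qquad r=\frac{\rho s}{2L}\le\frac s{16}.
\]
Let $0<h\le\rho s_J/(4L)$, so that $h<r$, and put
\[
q(z)=\frac{W(z+he)-W(z)}h,\quad\zeta(z)=\Big(1-\frac{|z-z_0|^2}{r^2}\Big)^+.
\]
The function $\zeta$ is $(2/r)$-Lipschitz. By \eqref{eq:mv}, $q\le\mu$ on the ball $\bar B=\bar B(z_0,r+2s)$. We claim that
\begin{equation}\label{eq:claim}
q+\gamma\zeta\le\mu\quad\text{on }\bar B.
\end{equation}
The lemma follows by letting $h\to0$, because $\zeta\ge3/4$ on $B(z_0,r/2)$ and $3s_{k+1}\le r/2$.

Suppose that \eqref{eq:claim} fails, and let $z_*$ maximize $q+\gamma\zeta$ on $\bar B$. Then $|z_*-z_0|<r$, $q(z_*)>\mu-\gamma$, and
\begin{equation}\label{eq:maxpt}
q(z_*)-q(y)\ge-\frac{2\gamma}r|y-z_*|\qquad\text{for }y\in\bar B.
\end{equation}
We derive incompatible bounds on
\[
\Delta=\cR[W](z_*+he)-\cR[W](z_*).
\]

\emph{Part I: a lower bound from the equation.}
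For $y,y'$ in a small closed ball about $z_*$, maximize
\[
W(y'+he)-W(y)+h\gamma\zeta(y)-\frac{|y'-y|^2}{2\nu}-|y-z_*|^2.
\]
The maximizers tend to $(z_*,z_*)$ as $\nu\to0$, and $\zeta$ is smooth near $z_*$. With $p=(y'-y)/\nu$ we have
\begin{gather*}
p\in D^+W(y'+he),\\
p+h\gamma D\zeta(y)-2(y-z_*)\in D^-W(y).
\end{gather*}
Subtract the two viscosity inequalities for \eqref{eq:nonlocal} and let $\nu\to0$. Since $W-V$ is $2L$-Lipschitz, we obtain
\begin{equation}\label{eq:lower}
\eps\Delta\ge-h(2\lambda L+M)-\frac{4ML\gamma h}{\rho s}.
\end{equation}

\emph{Part II: an upper bound for every pair.}
Fix $(\tilde e,\ell)\in\Pi$. Use \eqref{eq:rec} for $U=W$, with unprimed quantities evaluated at $z_*$ and primed ones at $z_*+he$. Directly from the definitions,
\begin{equation}\label{eq:AB}
\begin{split}
A_j'-A_j&=\frac h{16Ls_j}\int_0^2\!\big(q(z_*)-q(z_*+\tau s_j\tilde e)\big)d\tau,\\
B_j-B_j'&=\frac h{16Ls_j}\int_0^2\!\big(q(z_*)-q(z_*-\tau s_j\tilde e)\big)d\tau.
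\end{split}
\end{equation}
For $j<k$, the bound $|q|\le L$ gives $|X_j|,|Y_j|\le h/(4s_j)$. Hence
\begin{equation}\label{eq:coarse}
|\Delta_{k-1}|\le\sum_{j<k}\frac h{2s_j}\le\frac{\kappa h}s.
\end{equation}
For $j\ge k$, the points in \eqref{eq:AB} lie in $\bar B$, and \eqref{eq:maxpt} gives $X_j,Y_j\ge-\gamma h/(2\rho s)$. By \eqref{eq:mono},
\begin{equation}\label{eq:all}
\Delta_J\le\frac hs\Big(\kappa+\frac{(J-k+1)\gamma}\rho\Big).
\end{equation}

\emph{Part III: a strict decrease for one pair.}
By \eqref{eq:short}, $-L+\eta\le\mu\le L$. So there is a pair $(e,\ell)\in\Pi$ with $\rho\le\mu-\ell\le2\rho$. We now use this pair. For $|y-z_0|<2r$ and $j\ge k$, the function
\[
\Gamma(\tau)=\mu\tau-\frac{W(y+\tau s_je)-W(y)}{s_j}
\]
vanishes at $0$ and is nondecreasing on $[0,2]$, by \eqref{eq:mv}. Moreover,
\begin{equation}\label{eq:Gamma}
16LA_j(y)=\int_0^2\Gamma(\tau)\,d\tau-2(\mu-\ell).
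\end{equation}
The same statements hold for $B_j(y)$, with $\Gamma(\tau)=\mu\tau-(W(y)-W(y-\tau s_je))/s_j$.

For $y=z_0$ and $j=k$, \eqref{eq:short} gives $\Gamma(1)\ge8\rho$. So $16LA_k(z_0)$ and $16LB_k(z_0)$ are at least $4\rho$. As $16LA_k$ and $16LB_k$ are $(4L/s)$-Lipschitz, both are positive on $B(z_0,2r)$. In particular,
\begin{equation}\label{eq:active}
A_k>0\quad\text{and}\quad B_k'>0.
\end{equation}

Next, let $j\ge k$ and suppose that $A_j>0$. By \eqref{eq:Gamma} at $y=z_*$, we have $\Gamma(2)>\rho$. Therefore
\begin{align*}
&\int_0^2q(z_*+\tau s_je)\,d\tau\\
&\quad=\frac1{hs_j}\int_0^h\!\big(W(z_*+(2s_j+\sigma)e)-W(z_*+\sigma e)\big)d\sigma\\
&\quad\le2\mu-\Gamma(2)+Lh/s_j\le2\mu-3\rho/4.
\end{align*}
Since $2q(z_*)>2\mu-\rho/4$, \eqref{eq:AB} yields $X_j\ge ch/s_j$. If $B_j'>0$, use the backward version of \eqref{eq:Gamma} at $y=z_*+he$. It gives $\int_0^2q(z_*-\tau s_je)\,d\tau\le2\mu-3\rho/4$ in the same way, and hence $Y_j\ge ch/s_j$. Also, $A_j\le0$ implies $X_j\ge0$, and $B_j'\le0$ implies $Y_j\ge0$. Thus $X_j,Y_j\ge0$ for all $j\ge k$.

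At $j=k$, combine \eqref{eq:rec}, \eqref{eq:coarse} and \eqref{eq:active}. Since $|\Delta_{k-1}|\le1/4$ and $\kappa\le c/4$,
\[
\Delta_k\le\frac{\kappa h}s-(1+\Delta_{k-1})\frac{ch}s\le-\frac{ch}{2s}.
\]
This bound passes from $j-1$ to $j$ for every $j>k$. If $A_j\le0$ and $B_j'\le0$, the first coefficient in \eqref{eq:rec} is $1$, so $\Delta_j\le\Delta_{j-1}$. Otherwise all three terms in \eqref{eq:rec} are nonpositive, and one of them is at most
\[
-2^{-J}ch/s_j\le-ch/s,
\]
because $s_j\le\kappa s\le2^{-J}s$. Hence $\Delta_J\le-ch/(2s)$ for this pair.

\emph{Part IV: conclusion.}
Averaging over $\Pi$, with \eqref{eq:all} for the other pairs, gives
\[
\Delta\le\frac hs\Big(\kappa+\frac{(J-k+1)\gamma}\rho-\frac c{2|\Pi|}\Big).
\]
Together with \eqref{eq:lower} and $s\le\kappa$, this implies
\[
\frac c{2|\Pi|}\le\kappa\Big(1+\frac{2\lambda L+M}\eps\Big)+\frac{\gamma_0}\rho\Big(1+\frac{4ML}\eps\Big).
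\]
By \eqref{eq:kappa} and the choice of $\gamma_0$, the right side is at most $c/(4|\Pi|)$. This contradiction proves \eqref{eq:claim}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sep}}
\begin{proof}
Take $W$ from Lemma~\ref{lem:exist} and $r_0=3s_J$. Suppose that $P(z,r_0)$ is mixed at $z$. Then $P_k=P(z,3s_k)$ is mixed at $z$ for every $k\le J$. The sum $\sum_{e\in E}\mu_{P_k}(e)$ lies in $[-L|E|,L|E|]$, and each of its terms is nonincreasing in $k$. By Lemmas~\ref{lem:rigid} and~\ref{lem:erode}, the sum drops by at least $3\gamma_0/(4(J-k+1))$ from $k$ to $k+1$, for each $k=1,\dots,J$. This contradicts \eqref{eq:J}.
\end{proof}

\subsection{One-Sided Approximation with $n+1$ Heads}
The next lemma combines sup-convolution with a device from dimension theory, namely coloring a barycentric subdivision by the dimension of its faces.

\begin{lemma}\label{lem:heads}
Let $W$ be bounded and $L$-Lipschitz on $\R^n$, let $K$ be compact, and let $\sigma>0$. There are $\varphi_0,\dots,\varphi_n\in C^\infty(\R^n)$ with $|\max_k\varphi_k-W|<\sigma$ on $K$ and with the following property. If $\varphi_k$ is active at $z\in K$, then
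\begin{equation}\label{eq:near}
|y-z|<\sigma\quad\text{and}\quad|p-D\varphi_k(z)|<\sigma
\end{equation}
for some $y$ and some $p\in D^+W(y)$.
\end{lemma}
\begin{proof}
Let $\mathcal O$ be the open set of pairs $(z,p')$ such that $|y-z|<\sigma$ and $|p-p'|<\sigma$ for some $y$ and some $p\in D^+W(y)$. Put
\[
w_y(z)=W(y)-\frac{|z-y|^2}{2\nu},\qquad W^\nu=\max_yw_y.
\]
If $y$ is a maximizer at $z$, then $Dw_y(z)=(y-z)/\nu\in D^+W(y)$, so $|y-z|\le L\nu$. For small $\nu$ we therefore have $(z,Dw_y(z))\in\mathcal O$ and $0\le W^\nu-W<\sigma/2$. By compactness there is $\sigma'\in(0,\sigma/4)$ such that the inclusion still holds whenever $z\in K$ and $w_y(z)\ge W^\nu(z)-3\sigma'$.

Choose finitely many functions $w_i=w_{y_i}+c_i$, at least $n+2$ of them and with $|c_i|\le\sigma'$, whose maximum $\bar w$ is within $\sigma'$ of $W^\nu$ on $K$. Their differences are affine. So for generic $c_i$, no $n+2$ of them agree at any point of $\R^n$. By construction,
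\begin{equation}\label{eq:cpt}
\{(z,Dw_i(z)):z\in K,\ w_i(z)\ge\bar w(z)-\sigma'\}
\end{equation}
is a compact subset of $\mathcal O$.

For each index set $S$ with $1\le|S|\le n+1$, choose $i(S)\in S$. For small $\vartheta>0$ and $0\le k\le n$, put
\begin{align*}
G_S&=\min_{i\in S}w_i-\max_{i\notin S}w_i,\\
\tilde\varphi_k&=\max_{|S|=k+1}\big(w_{i(S)}+\vartheta G_S\big).
\end{align*}
Taking for $S$ the set of indices that attain $\bar w(z)$ shows that $\max_k\tilde\varphi_k>\bar w$ everywhere. On $K$ the excess is $O(\vartheta)$.

Let $\tilde\varphi_k$ be active at $z\in K$, and let $S$ attain its value there. Then $G_S(z)>0$. Every other set $S'$ of the same size has $G_{S'}(z)<0$, so $\tilde\varphi_k=w_{i(S)}+\vartheta G_S$ near $z$. It follows that $w_{i(S)}(z)\ge\bar w(z)-O(\vartheta)$ and that $\partial\tilde\varphi_k(z)$ lies within $O(\vartheta)$ of $Dw_{i(S)}(z)$, uniformly on $K$. For small $\vartheta$, \eqref{eq:cpt} gives $\{z\}\times\partial\tilde\varphi_k(z)\subset\mathcal O$.

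Finally, let $\varphi_k$ be a mollification of $\tilde\varphi_k$. Suppose that the mollification radius tends to zero and that $\varphi_k$ is active at points of $K$ tending to $z$. Then $\tilde\varphi_k$ is active at $z$, and all limit points of the corresponding gradients lie in $\partial\tilde\varphi_k(z)$. Since $\mathcal O$ is open and $K$ is compact, \eqref{eq:near} holds for every sufficiently small radius. The uniform estimate persists as well.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
\emph{Part I: reduction.}
Choose a nonnegative $\chi_0\in C_c(\Omega)$ that equals $1$ on $K$. Extend $V$ from a compact neighborhood of the support of $\chi_0$ to a bounded Lipschitz function on $\R^n$, and put $L=\Lip V+1$. Choose a nonnegative $\chi_1\in C_c(\R^n)$ that equals $1$ on $\bar B(0,L+1)$. Then $V$ is a viscosity solution on $\R^n$ for
\[
F_0(z,p)=\chi_0(z)\chi_1(p)F(z,V(z),p),
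\]
extended by zero. Let $F_1$ be bounded and $M$-Lipschitz with $|F_1-F_0|\le\eps$. Then $V$ is an $\eps$-solution for $F_1$. Choose $\delta\le\eps$ so small that
\begin{equation}\label{eq:red}
|F(z,v,p)-F_1(z,p)|\le2\eps
\end{equation}
whenever $z\in K$, $|v-V(z)|\le2\delta$ and $|p|\le L+1$. Theorem~\ref{thm:sep}, applied to $F_1$, gives $W$ and $r_0$.

\emph{Part II: gluing a maximum to a minimum.}
Let $Z$ be the set of points $z$ with $F_1(z,\cdot)\ge-3\eps$ on $P(z,r_0)$, and put $r=\min\{r_0/2,\eps/M\}$. Choose a smooth $\chi:\R^n\to[0,1]$ that equals $1$ on $Z$ and vanishes at distance $r$ or more from $Z$. Then
\begin{align}
\chi(z)>0&\ \Longrightarrow\ F_1(z,\cdot)\ge-4\eps\text{ on }P(z,r),\label{eq:pos}\\
\chi(z)<1&\ \Longrightarrow\ F_1(z,\cdot)\le3\eps\text{ on }P(z,r).\label{eq:neg}
\end{align}
The first implication uses a point of $Z$ within distance $r$ of $z$. The second uses \eqref{eq:onesign}.

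Apply Lemma~\ref{lem:heads} with $\sigma<\min\{r,\delta\}$ to $W$ and to $-W$. This gives smooth $\varphi_i$ and $\psi_j$ such that $\max_i\varphi_i$ and $\min_j\psi_j$ are within $\sigma$ of $W$ on $K$. Their active gradients are within $\sigma$ of nearby elements of $D^+W$ and $D^-W$, respectively. Define the heads
\[
a_i=\chi\varphi_i,\qquad b_j=(1-\chi)\psi_j.
\]
Then $V_\theta=\chi\max_i\varphi_i+(1-\chi)\min_j\psi_j$ is within $2\delta$ of $V$ on $K$.

Let $\omega=(z,\varsigma,\alpha,\alpha')$ be a test with zero gap. At $z$,
\begin{align*}
p(\omega)={}&\textstyle\chi\sum_i\alpha_iD\varphi_i+(1-\chi)\sum_j\alpha'_jD\psi_j\\
&+\textstyle\big(\sum_i\alpha_i\varphi_i-\sum_j\alpha'_j\psi_j\big)D\chi.
\end{align*}
If $\chi(z)>0$, then $\alpha$ is supported on active $\varphi_i$. If $\chi(z)<1$, then $\alpha'$ is supported on active $\psi_j$. If $\chi(z)\in\{0,1\}$, then $D\chi(z)=0$. In all cases, $p(\omega)$ lies within $(1+2\max_K|D\chi|)\sigma$ of the convex set $P(z,r)$.

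Suppose that $\varsigma=1$. If $\chi(z)<1$, then \eqref{eq:neg} gives $F_1(z,p(\omega))\le3\eps+O(\sigma)$. If $\chi(z)=1$, then $p(\omega)=D\varphi_i(z)$ for a single active $\varphi_i$. Since $W$ is a $2\eps$-solution, \eqref{eq:near} then gives $F_1(z,p(\omega))\le2\eps+2M\sigma$. For $\varsigma=-1$, use \eqref{eq:pos} if $\chi(z)>0$, and the active $\psi_j$ if $\chi(z)=0$.

The cutoff $\chi$ was fixed before $\sigma$. So for small $\sigma$, every test with zero gap has $\varsigma F_1(z,p(\omega))\le5\eps$ and $|p(\omega)|\le L+1$. By \eqref{eq:red}, $\cL_2\le7\eps$. As $\eps$ is arbitrary, this proves (i) with smooth heads.

\emph{Part III: networks.}
Networks with one hidden layer and a nonpolynomial $C^1$ activation are dense in $C^1$ on compact sets~\cite[Theorem 4.1]{Pinkus}. Approximate each head in this way on a ball containing $K$ in its interior, and merge the hidden layers. Lemma~\ref{lem:loss} then gives (i).

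For (ii), cut the smooth heads off outside that ball and interpolate them linearly on a fine uniform triangulation. The interpolants converge uniformly, and the Lipschitz constants of the errors tend to zero. By Lemma~\ref{lem:loss}, the function \eqref{eq:net} built from them is an $\eps$-solution on $K$. It is continuous and piecewise affine with finitely many pieces, and every such function is computed by a ReLU network~\cite{Arora}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{MBT} I. M. Mitchell, A. M. Bayen, and C. J. Tomlin. A time-dependent Hamilton-Jacobi formulation of reachable sets for continuous dynamic games. \emph{IEEE Trans. Automat. Control}, 50, 2005.
\bibitem{ML} K. Margellos and J. Lygeros. Hamilton-Jacobi formulation for reach-avoid differential games. \emph{IEEE Trans. Automat. Control}, 56, 2011.
\bibitem{DeepReach} S. Bansal and C. J. Tomlin. DeepReach: A deep learning approach to high-dimensional reachability. In \emph{ICRA}, 2021.
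\bibitem{CARe} P. Solanki, N. Vertovec, Y. Schnitzer, J. Van Beers, C. de Visser, and A. Abate. Certified approximate reachability (CARe): Formal error bounds on deep learning of reachable sets. arXiv:2503.23912, 2025.
\bibitem{Albert} S. Albert, B. Cockburn, D. A. French, and T. E. Peterson. A posteriori error estimates for general numerical methods for Hamilton-Jacobi equations. Part I. \emph{Math. Comp.}, 71, 2002.
\bibitem{Liu} J. Liu. Verifiable error bounds for physics-informed neural network solutions of Lyapunov and Hamilton-Jacobi-Bellman equations. arXiv:2603.19545, 2026.
\bibitem{Mukherjee} A. Mukherjee, M. Fitzsimmons, D. C. Del Rey Fern\'andez, and J. Liu. Rigorous error certification for neural PDE solvers: From empirical residuals to solution guarantees. arXiv:2603.19165, 2026.
\bibitem{Hofgard} W. Hofgard. Convergence guarantees for neural network-based Hamilton-Jacobi reachability. arXiv:2410.02904, 2024.
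\bibitem{BCJS} E. N. Barron, P. Cannarsa, R. Jensen, and C. Sinestrari. Regularity of Hamilton-Jacobi equations when forward is backward. \emph{Indiana Univ. Math. J.}, 48, 1999.
\bibitem{Jimenez} R. Jimenez et al. Low residuals, wrong value: Learning the viscosity solution of Hamilton-Jacobi-Isaacs equations with PINNs. arXiv:2610.27193, 2026.
\bibitem{BET} O. Bokanowski, C. Esteve-Yag\"ue, and R. Tsai. Solving Hamilton-Jacobi equations by residual minimization of monotone finite-difference discretizations. arXiv:2601.21764, 2026.
\bibitem{ConDR} K. Givens, T. T. Johnson, B. C. Ward, and T. Beckers. ConDR: Conservative reachability through neural Hamilton-Jacobi subsolutions. arXiv:2611.06802, 2026.
\bibitem{LL} J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. \emph{Israel J. Math.}, 55, 1986.
\bibitem{BCD} M. Bardi and I. Capuzzo-Dolcetta. \emph{Optimal Control and Viscosity Solutions of Hamilton-Jacobi-Bellman Equations}. Birkh\"auser, 1997.
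\bibitem{McEneaney} W. M. McEneaney. \emph{Max-Plus Methods for Nonlinear Control and Estimation}. Birkh\"auser, 2006.
\bibitem{KV} K. Kunisch and D. V\'asquez-Varas. Structure preserving approximation of semiconcave functions. arXiv:2602.07770, 2026.
\bibitem{DLM} J. Darbon, G. P. Langlois, and T. Meng. Overcoming the curse of dimensionality for some Hamilton-Jacobi partial differential equations via neural network architectures. \emph{Res. Math. Sci.}, 7, 2020.
\bibitem{KR} K. H. Karlsen and N. H. Risebro. A note on front tracking and the equivalence between viscosity solutions of Hamilton-Jacobi equations and entropy solutions of scalar conservation laws. \emph{Nonlinear Anal.}, 50, 2002.
\bibitem{ES} L. C. Evans and P. E. Souganidis. Differential games and representation formulas for solutions of Hamilton-Jacobi-Isaacs equations. \emph{Indiana Univ. Math. J.}, 33, 1984.
\bibitem{Clarke} F. H. Clarke. \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.
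\bibitem{Maxout} I. Goodfellow, D. Warde-Farley, M. Mirza, A. Courville, and Y. Bengio. Maxout networks. In \emph{ICML}, 2013.
\bibitem{GAC} S. Gao, J. Avigad, and E. M. Clarke. $\delta$-complete decision procedures for satisfiability over the reals. In \emph{IJCAR}, 2012.
\bibitem{Silvestre} L. Silvestre. On the differentiability of the solution to the Hamilton-Jacobi equation with critical fractional diffusion. \emph{Adv. Math.}, 226, 2011.
\bibitem{CF} M. Colombo and A. Figalli. Regularity results for very degenerate elliptic equations. \emph{J. Math. Pures Appl.}, 101, 2014.
\bibitem{CT} M. G. Crandall and L. Tartar. Some relations between nonexpansive and order preserving mappings. \emph{Proc. Amer. Math. Soc.}, 78, 1980.
\bibitem{CL} M. G. Crandall and P.-L. Lions. Viscosity solutions of Hamilton-Jacobi equations. \emph{Trans. Amer. Math. Soc.}, 277, 1983.
\bibitem{Ishii} H. Ishii. Perron's method for Hamilton-Jacobi equations. \emph{Duke Math. J.}, 55, 1987.
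\bibitem{Pinkus} A. Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numer.}, 8, 1999.
\bibitem{Arora} R. Arora, A. Basu, P. Mianjy, and A. Mukherjee. Understanding deep neural networks with rectified linear units. In \emph{ICLR}, 2018.
\end{thebibliography}
\end{document}
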